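# AnchorGrad: Adaptation to Every Class of Convex Losses in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one algorithm for online convex optimization, AnchorGrad, that is nearly minimax optimal for every class of convex losses at once. Over $T$ rounds in dimension $d$, its regret is $O((d\ln T)^{4/3}(M_T+1))$, where $M_T$ is the minimax regret of a learner who is told the class in advance. The class is arbitrary, apart from a bound on the gradients. It may also be any set of distributions on losses, from which an adversary chooses in each round. In fixed dimension, every rate that a specialized method can achieve is therefore achieved by a single method, up to logarithmic factors. We also prove that the exponent $4/3$ is optimal. The analysis shows that a Bernstein condition, known to be sufficient for fast rates, is also necessary, and that it can be exploited against an adversary without knowing the class. A version for $N$ experts takes $O(N)$ time per round and is within a factor $O(\ln^2(NT))$ of optimal for every class.

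## 1 Introduction

In *online convex optimization* (OCO), a learner chooses points $w_1,\dots,w_T$ from a convex domain $\mathcal W\subset\mathbb R^d$ and receives a convex loss $f_t$ after each choice. It aims to control the *regret*
$$R_T^u=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)$$
against all $u\in\mathcal W$. What is achievable depends on the class from which the losses come. The rate is $\sqrt T$ for general Lipschitz losses (Zinkevich, 2003) and logarithmic for exp-concave or strongly convex ones (Hazan et al., 2007). Each of these rates was first obtained by a method tuned to its class.

MetaGrad (Van Erven, Koolen and Van der Hoeven, 2021) was designed to free the user from this catalogue of classes and methods. With $g_t=\nabla f_t(w_t)$, it guarantees
$$R_T^u=O\Big(\sqrt{V_T^u\,d\ln T}+d\ln T\Big),\qquad V_T^u=\sum_{t=1}^T\big(g_t^\top(u-w_t)\big)^2.\tag{1}$$
This gives fast rates under a directional curvature condition, and for i.i.d. losses under a Bernstein condition. MetaGrad and its successors are now called *universal*. Their guarantees, however, still come with a list of classes, and do not say whether the method is close to optimal for a class outside the list.

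We show that no list is needed. Let $\mathcal P$ be any set of convex losses, or any set of distributions on convex losses. Let $M_T(\mathcal P)$ be the minimax regret of a learner who knows $\mathcal P$. Our algorithm, *AnchorGrad*, knows nothing about $\mathcal P$, and Theorem 3 shows that
$$\mathbb E\Big[\max_u R_T^u\Big]=O\Big((d\ln T)^{4/3}\,\big(M_T(\mathcal P)+1\big)\Big)\qquad\text{for every }\mathcal P.\tag{2}$$
The power of $d$ cannot be improved. Theorem 4 gives a domain on which every algorithm has regret $\Omega(d^{4/3})$ for some class with $M_T=O(\ln^2T)$. So the price of not knowing the class is $d^{4/3}$, up to powers of $\ln T$.

There are far too many classes to prove (2) by running one algorithm for each. We use instead a property that all easy classes share. Any two points have a *midpoint* whose loss is below their average loss by an amount proportional to the square of their loss difference. For exp-concave losses this is the ordinary midpoint. In general it lies off the segment between the points and depends on the whole class, so the learner cannot compute it.

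AnchorGrad competes with these midpoints without knowing them. It discards points that have fallen far behind, and it measures variance around a rarely changing surviving point, the *anchor*, in place of $w_t$ in (1). A fast expert tracks every sequence of survivors with few changes. If the variance between a comparator and the anchor were large, their midpoints would beat the learner by more than this tracking guarantee allows. Hence the variance is small, and a slow expert converts small variance into small regret.

Unlike MetaGrad, AnchorGrad observes whole loss functions and stores them. It can be combined with MetaGrad so that (1) and (2) hold together (Proposition 1).

### 1.1 Related Work

Wang et al. (2020) extend MetaGrad to obtain the optimal rate for strongly convex losses. Later work adds problem-dependent bounds (Zhang et al., 2022; Yan et al., 2023) and reduces the ensemble to a single learner (Yang et al., 2026). These results concern convex, exp-concave and strongly convex losses, for which they are sharper than (2). Fast rates from Bernstein conditions on i.i.d. data (Koolen et al., 2016) and from curved domains (Huang et al., 2017) have their own analyses.

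Adversaries restricted to a set of distributions were studied by Rakhlin et al. (2011). The work closest to ours is that of Bilodeau et al. (2023), who adapt to an unknown such set in the experts setting. They match the worst case over all sets with a given gap and number of effective experts, which is of order $\sqrt T$ once two experts are effective. We compare to the minimax regret of the set itself. A recent result on U-calibration (arXiv:2612.25866) gives one forecaster that is near-optimal for every proper loss. There the outcomes come from a known finite alphabet, whose size enters the bound.

For a known class, fast rates are governed by mixability (Vovk, 1998), and our midpoints are the two-point case of Vovk's substitution function. The minimax argument that derives mixability from a stochastic condition follows Van Erven et al. (2015). Lower bounds from i.i.d. environments are used by Abernethy et al. (2009).

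Several components of the algorithm are borrowed. The experts are those of MetaGrad with a different center. Restarting at nonpositive regret is a device from bandit convex optimization (Hazan and Li, 2016; Bubeck et al., 2017). The anchor follows a soft form of the center-of-gravity method, related to the density updates of Paes Leme et al. (2022).

### 1.2 Outline

Section 2 defines the setting and Section 3 characterizes fast rates. Section 4 presents AnchorGrad and Section 5 analyzes it. Section 6 contains the lower bounds, Section 7 two extensions and Section 8 open questions. Some proofs are deferred to the appendix.

## 2 Setup

The domain $\mathcal W\subset\mathbb R^d$ is compact and convex with nonempty interior, and the horizon $T\ge2$ is known. A *loss* is a convex function $f:\mathcal W\to\mathbb R$ that has at every point a subgradient $g$ with
$$|g^\top(a-b)|\le1\qquad\text{for all }a,b\in\mathcal W.\tag{3}$$
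Only such subgradients are used. It follows that $|f(a)-f(b)|\le\|a-b\|_{\mathcal W}\le1$, where $\|\cdot\|_{\mathcal W}$ is the norm with unit ball $\mathcal W-\mathcal W$. Only differences of loss values matter, so we may take the values to be bounded. All selections are assumed measurable.

A *class* $\mathcal P$ is a nonempty set of distributions on losses.

> **Protocol.** For $t=1,\dots,T$:
> 1. The learner plays $w_t\in\mathcal W$.
> 2. The environment, knowing the past, chooses $P_t\in\mathcal P$, possibly at random.
> 3. A loss $f_t\sim P_t$ is drawn and revealed.

A single distribution gives the i.i.d. setting. A set of losses, viewed as point masses, gives adversarial OCO over that set. We write $R_n=\max_uR_n^u$ and define the minimax regret as
$$M_T(\mathcal P)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \max_{n\le T}\ \mathbb E[R_n].$$
For a set of losses this is the usual minimax regret at time $T$. Indeed, after round $n$ the environment can resample uniformly from the first $n$ losses, which does not decrease the expected regret.

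Throughout, $K=d\ln(3T)$ and $\|x\|_A^2=x^\top Ax$.

## 3 Fast Rates and the Bernstein Condition

**Definition 1.** Let $B\ge1$ and $\varepsilon\ge0$. A class $\mathcal P$ is *$(B,\varepsilon)$-Bernstein* if for every finite mixture $P$ of its members there is a point $w_P\in\mathcal W$ with
$$\mathbb E_P\big[(f(a)-f(w_P))^2\big]\le B\big(\mathbb E_P[f(a)-f(w_P)]+\varepsilon\big)\qquad\text{for all }a\in\mathcal W.$$

The point $w_P$ depends on $P$, so an adversary can move the optimum as it pleases. The next result, proved in Appendix A, shows that this one condition accounts for all fast rates.

**Theorem 1 (Necessity).** *Every class $\mathcal P$ is $(65G,\,G/T)$-Bernstein with $G=M_T(\mathcal P)+1$.*

The condition can also be checked directly. In the following examples $w_P$ minimizes the expected loss, and $\mu=\mathbb E_P[f(a)-f(w_P)]$.

**Linear and curved losses together.** Take the two losses $w$ and $w^2-w$ on $[0,1/2]$. A mixture has mean $(1-2p)w+pw^2$. Its slope is at least $1/2$ if $p\le1/4$, and it is strongly convex otherwise. In both cases $\mu\ge(a-w_P)^2/4$, so the class is $(4,0)$-Bernstein, although it is not exp-concave.

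**Curved domains.** Take linear losses $g^\top w$ on the Euclidean unit ball, with $\|g\|_2\le1/2$ and $g_1\ge c>0$. Then $\mu\ge c\|a-w_P\|_2^2/2$, so the class is $(1/(2c),0)$-Bernstein.

**Noisy labels.** Take $f(w)=|y-x^\top w|$. The environment chooses any $x$ with $|x^\top w|\le1/2$ on $\mathcal W$, and any law for $y$ with density at least $c$ on $[-1/2,1/2]$. Then $\mu\ge c\,\mathbb E_P(x^\top(a-w_P))^2$, so the class is $(1/c,0)$-Bernstein.

**Intermediate rates.** If the second moment is always at most $B_0\mu^\gamma$, with $B_0\ge1$ and $\gamma\in[0,1]$, then the class is $(B_0\varepsilon^{\gamma-1},\varepsilon)$-Bernstein for all $\varepsilon\in(0,1]$.

By Theorem 2 below, AnchorGrad has regret polylogarithmic in $T$ in the first three examples. In the last its rate is $T^{(1-\gamma)/(2-\gamma)}$, up to logarithms.

## 4 The AnchorGrad Algorithm

AnchorGrad runs in *epochs*. Each epoch starts from scratch with a regret budget $\rho$, initially $\rho=32K$, and sets
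$$D=\frac{\rho}{16K^{2/3}}.$$
Within an epoch we number the rounds from $1$ and write
$$r_t(u)=f_t(w_t)-f_t(u),\qquad R_t^u=\sum_{s\le t}r_s(u),\qquad g_t=\nabla f_t(w_t).$$
The *survivors* after round $t$ are
$$S_t=\{u\in\mathcal W:\ R_s^u\ge-\rho\ \text{ for all }s\le t\}.$$
Since $r_t$ is concave, these sets are convex. They are closed and nested, with $S_0=\mathcal W$.

### 4.1 Controller

The controller mixes the predictions of a fast and a slow expert:
$$w_t=\alpha_tx_t^{\rm f}+(1-\alpha_t)x_t^{\rm s},\qquad \alpha_{t+1}=\operatorname{clip}_{[0,1]}\Big(\alpha_t-\frac{g_t^\top(x_t^{\rm f}-x_t^{\rm s})}{D\sqrt K}\Big),\qquad\alpha_1=\tfrac12.$$
After round $t$ it computes a *leader* $u_t\in\arg\max_uR_t^u$ and applies the first rule that fits.

1. If $R_t^{u_t}\le0$, start a new epoch with the same budget.
2. If $R_t^{u_t}-R_s^{u_t}>\rho/2$ for some $0\le s<t$, start a new epoch with budget $2\rho$.
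3. Otherwise update $\alpha_t$, the experts and the anchor, and continue.

Whenever the epoch continues after round $t$, we therefore have
$$0\le R_t^{u_t}\le\rho/2\qquad\text{and}\qquad R_s^{u_t}\ge-\rho/2\quad\text{for all }s\le t.\tag{4}$$
This also holds for $t=0$, with arbitrary $u_0$. The cumulative losses of any point of $u_t+(\mathcal W-u_t)/T$ are within $1$ of those of $u_t$, so (4) gives
$$u_t+(\mathcal W-u_t)/T\subseteq S_t.\tag{5}$$
In particular, $S_t$ has positive volume and the updates below are well defined.

### 4.2 η-Experts

By John's theorem there is a centered ellipsoid $E$ with $E/\sqrt d\subseteq\mathcal W-\mathcal W\subseteq E$. Let $A_0$ be the matrix with $E=\{x:\|x\|_{A_0}\le1\}$, and let $A_t=A_{t-1}+g_tg_t^\top$. By (3) we have $\|g_t\|^2_{A_0^{-1}}\le d$. The log-determinant inequality (Hazan et al., 2007) gives
$$\sum_{t\le n}\|g_t\|_{A_t^{-1}}^2\le\ln\frac{\det A_n}{\det A_0}\le d\ln(1+n)\le K.\tag{6}$$

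An $\eta$-expert uses a surrogate loss centered at the anchor $v_t$:
$$q_t(x)=g_t^\top(x-v_t)+\eta\big(g_t^\top(x-v_t)\big)^2.$$
It starts anywhere in $\mathcal W$ and updates by
$$\check x_{t+1}=x_t-\frac1{2\eta}A_t^{-1}\nabla q_t(x_t),\qquad x_{t+1}=\arg\min_{x\in S_t}\|x-\check x_{t+1}\|_{A_t}.$$
The fast expert has $\eta=1/D$ and the slow expert has $\eta=8K/\rho$. Both values are at most $1/2$.

### 4.3 Anchor

The anchor $v_t$ is the centroid of a weight function $p$, initially the indicator of $\mathcal W$. It stays fixed during a *phase*. For a phase that began in round $s$, define after round $t$
$$\Lambda(u)=\sum_{i=s}^tf_i(u)-\min_{z\in S_t}\sum_{i=s}^tf_i(z).$$
The phase ends after round $t$ if $v_t\notin S_t$ or $\Lambda(v_t)\ge10D$. In that case we update
$$p(u)\leftarrow p(u)\,\mathbf 1[u\in S_t]\,e^{-\Lambda(u)/(10D)}.$$
Thus $p$ is always log-concave. The points $v_t$, $x_t^{\rm f}$ and $x_t^{\rm s}$ all lie in $S_{t-1}$.

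### 4.4 Practical Considerations

The algorithm is deterministic and has no tuning parameters. Each round requires four convex programs involving the losses of the current epoch, and at most one centroid of a log-concave density. Both kinds of problem have polynomial-time approximation algorithms (for centroids, see Lovász and Vempala, 2007). We analyze exact computation and have not optimized the constants. An unknown horizon can be handled by doubling, at the cost of another factor $\ln T$ in (2).

## 5 Analysis

In this section $\mathcal P$ is $(B,\varepsilon)$-Bernstein. We set
$$\beta=12B,\qquad\kappa=\varepsilon T+7BK,\qquad\rho^*=10^4BK^{4/3}+2\varepsilon T.$$
The exponent arises as follows. The survivors have diameter about $\sqrt{B\rho}$ in the norm of $A_t$. The anchor changes $O(K)$ times, and each change costs the fast expert one diameter. The midpoints then bound the variance around the anchor by about $BK\sqrt{B\rho}$. The slow expert meets its budget if $\rho^2$ exceeds $K$ times this variance, which means $\rho\gtrsim BK^{4/3}$.

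### 5.1 Midpoints

**Lemma 1 (Midpoint inequality).** *There is a map $\operatorname{mid}:\mathcal W^2\to\mathcal W$ such that the following holds with probability at least $1-1/T$. For every interval $I$ of rounds, every $a\in\mathcal W$, and every sequence $(b_t)$ in $\mathcal W$ that is either constant or equal to $(v_t)$,*
$$\frac1\beta\sum_{t\in I}\big(f_t(a)-f_t(b_t)\big)^2\le\sum_{t\in I}\Big(r_t(\operatorname{mid}(a,b_t))-\frac{r_t(a)+r_t(b_t)}2\Big)+\kappa.\tag{7}$$

*Proof.* Fix $a,b$ and let
$$F(z,P)=\mathbb E_P\Big[\tfrac12e^{(f(z)-f(a))/B}+\tfrac12e^{(f(z)-f(b))/B}\Big].$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, Definition 1 gives $F(w_P,P)\le1+\varepsilon/B$ for every finite mixture $P$. The function $F$ is continuous and convex in $z$, and affine in $P$. By the minimax theorem, for any finitely many members of $\mathcal P$ there is one $z$ that satisfies this bound for all of them. By compactness of $\mathcal W$, one point $z=z(a,b)$ satisfies it for all of $\mathcal P$.

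Put $X=f(a)-f(b)$ and $Y=f(z)-(f(a)+f(b))/2$. The integrand of $F$ equals $e^{Y/B}\cosh(X/(2B))$. Using $\cosh y\ge e^{y^2/3}$ for $|y|\le1/2$, we get
$$\mathbb E_P\exp\Big(\frac{Y+X^2/\beta-\varepsilon}B\Big)\le1\qquad\text{for all }P\in\mathcal P.$$
Now let the pair $(a,b)$ in round $t$ be determined by earlier rounds. Iterated conditioning and Markov's inequality show that, for a fixed interval $I$ and with probability at least $1-\delta$,
$$\sum_{t\in I}\big(Y_t+X_t^2/\beta\big)\le\varepsilon T+B\ln(1/\delta).\tag{8}$$

Take a $1/T$-net $\mathcal N\subset\mathcal W$ in the norm $\|\cdot\|_{\mathcal W}$, with $|\mathcal N|\le(3T)^d$. Write $\bar a$ for a nearest net point to $a$, and define $\operatorname{mid}(a,b)=z(\bar a,\bar b)$. Apply (8) to all intervals, to all constant pairs from $\mathcal N^2$, and to all sequences $(a,\bar v_t)$ with $a\in\mathcal N$. For the union bound it suffices to take $\ln(1/\delta)=\ln(2T^3|\mathcal N|^2)\le5K$. Undoing the rounding of $a$ and $b_t$ changes each summand by at most $2/T$. This gives (7). ∎

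From here on we work on the event of Lemma 1.

### 5.2 η-Experts

**Lemma 2 (Surrogate regret).** *For $\eta\le1/2$, every interval $[s,t]$ in an epoch and every $u\in S_{t-1}$,*
$$\sum_{i=s}^t\big(q_i(x_i)-q_i(u)\big)\le\eta\|x_s-u\|_{A_{s-1}}^2+\frac1\eta\sum_{i=s}^t\|g_i\|_{A_i^{-1}}^2.$$

*Proof.* As $q_i$ is quadratic,
$$q_i(x_i)-q_i(u)=\nabla q_i(x_i)^\top(x_i-u)-\eta\big(g_i^\top(x_i-u)\big)^2.$$
Expanding the update gives
$$\nabla q_i(x_i)^\top(x_i-u)=\eta\|x_i-u\|_{A_i}^2-\eta\|\check x_{i+1}-u\|_{A_i}^2+\frac1{4\eta}\|\nabla q_i(x_i)\|_{A_i^{-1}}^2.$$
The vector $\nabla q_i(x_i)$ is $g_i$ times a number in $[0,2]$. Therefore
$$q_i(x_i)-q_i(u)\le\eta\|x_i-u\|_{A_{i-1}}^2-\eta\|\check x_{i+1}-u\|_{A_i}^2+\frac1\eta\|g_i\|_{A_i^{-1}}^2.$$
For $i<t$ we have $u\in S_i$, so projecting does not increase the distance to $u$, and the sum telescopes. ∎

To return to linear losses we use
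$$g_t^\top(x_t-u)\le q_t(x_t)-q_t(u)+\eta\big(g_t^\top(u-v_t)\big)^2.\tag{9}$$

### 5.3 Controller

Fix an epoch with $\rho\ge\rho^*$. Then
$$\kappa\le\rho/2\qquad\text{and}\qquad3\beta\rho\le D^2.\tag{10}$$
We prove by induction that every round $n$ of this epoch satisfies
$$\sum_{t=s}^ng_t^\top(w_t-u)\le\rho/2\qquad\text{for all }1\le s\le n\text{ and }u\in S_{n-1}.\tag{$H_n$}$$
In Lemmas 3–7, $n$ is a round of the epoch and $(H_t)$ is assumed for all $t<n$. Note that (4) holds for all $t<n$.

Let $\delta_t(a)=g_t^\top(w_t-a)-r_t(a)\in[0,2]$ be the linearization error. By $(H_{t-1})$ and the definition of the survivors,
$$\sum_{s<t}\delta_s(a)\le3\rho/2\qquad\text{for }t\le n\text{ and }a\in S_{t-1}.\tag{11}$$
The numbers $g_t^\top(a-b)$ and $f_t(a)-f_t(b)$ lie in $[-1,1]$ and differ by $\delta_t(b)-\delta_t(a)$. Hence
$$\big(g_t^\top(a-b)\big)^2\le\big(f_t(a)-f_t(b)\big)^2+2\delta_t(a)+2\delta_t(b).\tag{12}$$

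**Lemma 3 (Diameter).** *If $t\le n$ and $a,b\in S_{t-1}$, then $\|a-b\|_{A_t}\le D$. Consequently, for any $a_t,b_t\in S_{t-1}$,*
$$\sum_{t\le n}\big(g_t^\top(a_t-b_t)\big)^2\le KD^2.\tag{13}$$

*Proof.* Apply (7) on $[1,t-1]$. The regret against the midpoint is at most $\rho/2$ by (4), and the regrets against $a$ and $b$ are at least $-\rho$. So $\sum_{s<t}(f_s(a)-f_s(b))^2\le2\beta\rho$. The matrix $A_0$ and round $t$ each contribute at most $1$ to the squared norm. By (10)–(12),
$$\|a-b\|_{A_t}^2\le2+2\beta\rho+6\rho\le3\beta\rho\le D^2.$$
Cauchy–Schwarz and (6) now give (13). ∎

**Lemma 4 (Tracking).** *For either expert $x$ and any interval $I\subseteq[1,n]$,*
$$\sum_{t\in I}g_t^\top(w_t-x_t)\le D\sqrt K.\tag{14}$$
*If $\tau\le n$ and the sequence $z_t\in S_{t-1}$, $t\le\tau$, has at most $J$ constant pieces, then*
$$\sum_{t\le\tau}r_t(z_t)\le\sum_{t\le\tau}g_t^\top(w_t-z_t)\le(J+3K)D.\tag{15}$$

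*Proof.* The controller runs projected gradient descent on $[0,1]$ with step size $\lambda=1/(D\sqrt K)$. Its regret on $I$ against either endpoint is at most
$$\frac1{2\lambda}+\frac\lambda2\sum_{t\in I}\big(g_t^\top(x_t^{\rm f}-x_t^{\rm s})\big)^2\le D\sqrt K,$$
by (13). This proves (14).

For (15), apply Lemma 2 to the fast expert on each piece. By (6), (9) and Lemma 3, with $\eta=1/D$,
$$\sum_{t\le\tau}g_t^\top(x_t^{\rm f}-z_t)\le\eta JD^2+K/\eta+\eta KD^2=(J+2K)D.$$
Adding (14) completes the proof. ∎

### 5.4 Anchor

We use Grünbaum's inequality for log-concave densities: every halfspace that contains the centroid has at least a $1/e$ fraction of the mass (Lovász and Vempala, 2007).

**Lemma 5 (Few phases).** *The number $J$ of phases that meet $[1,n]$ is at most $16K$.*

*Proof.* When a phase ends in round $t$, the anchor is outside the convex set $\{u\in S_t:\Lambda(u)<10D\}$. So some open halfspace with the anchor on its boundary misses this set. On that halfspace $p$ is multiplied by at most $1/e$, and nowhere does $p$ increase. The total mass is therefore multiplied by at most $1-e^{-1}(1-e^{-1})\le e^{-1/5}$.

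Suppose $J\ge2$, and let $\tau<n$ be the last round of phase $J-1$. After that round,
$$\int p\le e^{-(J-1)/5}\operatorname{vol}(\mathcal W).$$

For a lower bound, let $\Lambda_j$ be the function $\Lambda$ at the end of phase $j$. During that phase, let $z_t$ be the minimizer in the definition of $\Lambda_j$. Then $z_t\in S_{t-1}$, so (4) and (15) give
$$\sum_{j<J}\Lambda_j(u_\tau)=\sum_{t\le\tau}r_t(z_t)-R_\tau^{u_\tau}\le(J+3K)D.$$
On the set $u_\tau+(\mathcal W-u_\tau)/T$, the sum $\sum_{j<J}\Lambda_j$ is larger by at most $1\le D$. By (5) this set consists of survivors. Hence
$$\int p\ge T^{-d}e^{-(J+3K+1)/10}\operatorname{vol}(\mathcal W).$$
Comparing the two bounds gives $J\le13K+3\le16K$. ∎

**Lemma 6 (Variance around the anchor).** *For every $u\in S_{n-1}$,*
$$\sum_{t\le n}\big(g_t^\top(u-v_t)\big)^2\le\frac{54KD^3}\rho+D^2.$$

*Proof.* Let $u^*=u_{n-1}$. By (4), $u^*\in S_{n-1}$ and $R_n^{u^*}\ge-1$.

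We first bound the loss of the anchor. Consider the rounds of one phase that lie in $[1,n]$. Before the last of them, the anchor's loss exceeds that of $u^*$ by less than $10D$, since the phase did not end. The last round adds at most $1\le D$. By Lemma 5,
$$-\sum_{t\le n}r_t(v_t)\le16K\cdot11D+1\le177KD.$$
Together with (15) for $z_t=v_t$, this gives $\sum_{t\le n}\delta_t(v_t)\le196KD$.

Next we bound the regret against $m_t=\operatorname{mid}(u,v_t)$. These points need not be survivors, so we move them towards the leader and set $z_t=(m_t+u^*)/2$. For $s<t$, apply (7) on $[1,s]$ to the constant pair $(u,v_t)$. Both points lie in $S_{t-1}$ and the left side is nonnegative, so
$$R_s^{m_t}\ge-\rho-\kappa\ge-3\rho/2.$$
Since $R_s^{u^*}\ge-\rho/2$, concavity shows that $z_t\in S_{t-1}$. The sequence $z_t$ is constant on phases. Concavity and (15) therefore give
$$\sum_{t\le n}r_t(m_t)\le2\sum_{t\le n}r_t(z_t)-R_n^{u^*}\le38KD+1.$$

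Now apply (7) on $[1,n]$ with $a=u$ and $b_t=v_t$:
$$\frac1\beta\sum_{t\le n}\big(f_t(u)-f_t(v_t)\big)^2\le38KD+1+\frac{\rho+1}2+\frac{177KD}2+\kappa\le127KD+2\rho.$$
By (11), $\sum_{t\le n}\delta_t(u)\le2\rho$. So (12) and $\beta\ge12$ bound the variance by
$$\beta(127KD+2\rho)+4\rho+392KD\le\beta(160KD+3\rho).$$
Finally, $\beta\le D^2/(3\rho)$ by (10). ∎

### 5.5 Composition

**Lemma 7 (The budget suffices).** *Statement $(H_n)$ holds, and the budget is not doubled after round $n$.*

*Proof.* Combine (14) with Lemma 2 for the slow expert, which has $\eta=8K/\rho$. By (6), (9) and Lemmas 3 and 6, every $u\in S_{n-1}$ satisfies
$$\sum_{t=s}^ng_t^\top(w_t-u)\le D\sqrt K+\frac K\eta+2\eta D^2+\frac{54\eta KD^3}\rho\le\rho\Big(\frac1{16}+\frac18+\frac1{16}+\frac{432}{4096}\Big)<\frac\rho2.$$
This is $(H_n)$.

Suppose that rule 1 does not apply, so $R_n^{u_n}>0$. If $u_n\in S_{n-1}$, then $(H_n)$ excludes rule 2, and we are done.

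Assume instead that $u_n\notin S_{n-1}$. The continuous function $u\mapsto\min_{0\le s<n}R_s^u$ is below $-\rho$ at $u_n$ and at least $-\rho/2$ at $u_{n-1}$. So it equals $-\rho$ at some $u$ on the segment between them. This $u$ lies in $S_{n-1}$ and has $R_s^u=-\rho$ for some $s<n$. By concavity $R_n^u\ge-1$. Thus $R_n^u-R_s^u\ge\rho-1>\rho/2$, which contradicts $(H_n)$. ∎

This completes the induction.

**Theorem 2 (AnchorGrad regret bound).** *If $\mathcal P$ is $(B,\varepsilon)$-Bernstein, then against every environment, with probability at least $1-1/T$,*
$$\max_{n\le T}R_n\le4\cdot10^4\,B\big(d\ln(3T)\big)^{4/3}+8\varepsilon T.$$

*Proof.* By Lemma 7, the budget stays below $2\rho^*$. At any time, the total regret is at most the sum over epochs of the regret against each epoch's own leader. Epochs ended by rule 1 contribute at most $0$. For each value of the budget there is at most one other epoch, and by (4) it contributes at most $\rho/2+1\le\rho$. These budgets sum to at most $4\rho^*$. ∎

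**Theorem 3 (Universality).** *There is an absolute constant $C$ such that, for every domain, every class $\mathcal P$, every environment and every $n\le T$, AnchorGrad satisfies*
$$\mathbb E[R_n]\le C\,(d\ln T)^{4/3}\big(M_T(\mathcal P)+1\big).$$
*If $\mathcal P$ is a set of losses, the bound holds for $R_n$ on every sequence from $\mathcal P$.*

*Proof.* Insert Theorem 1 into Theorem 2. The exceptional event adds at most $1$ to the expectation, because $R_n\le T$. For the last claim, note that both the algorithm and a fixed sequence are deterministic. ∎

## 6 Lower Bounds

**Theorem 4 (The price of universality).** *The following hold with absolute constants, also for randomized learners.*

*(a) Let $d\ge16$ and $T\ge d^{5/3}$. There is a domain in $\mathbb R^d$ such that, for every learner, some finite set of losses $\mathcal F$ has $M_T(\mathcal F)=O(\ln^2T)$, while the learner has expected regret $\Omega(d^{4/3})$ on a sequence from $\mathcal F$ of length at most $T$.*

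*(b) Let $k$ be an integer with $1\le k\le T/d$. On $[0,1]^d$, the same holds with $M_T(\mathcal F)=O(\sqrt k\ln^2T)$ and expected regret $\Omega(d\sqrt k)$.*

Part (a) matches Theorem 3 up to powers of $\ln T$. Part (b) shows that a factor of about $d$ is needed at every level of difficulty, so the price cannot be made purely additive.

Both constructions settle one coordinate per block of rounds by coin flips. Later losses then penalize disagreement with the outcome. A learner who knows the resulting class only needs to decide at which levels to deviate from these outcomes, and the best comparator changes its deviation at just $O(\ln T)$ levels. In (a), the midpoints lie on random coordinates that a learner without this knowledge cannot afford to cover. The proof is in Appendix B.

## 7 Extensions

The proofs for this section are in Appendix C.

### 7.1 A Fast Version for Expert Advice

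Let $\mathcal W$ be the simplex on $N$ experts and $f_t(w)=\ell_t^\top w$, with $\ell_t\in[0,1]^N$. This covers randomized play in any game with $N$ actions and bounded losses, convex or not. Here a simpler algorithm has a price that is polylogarithmic in $N$.

**Theorem 5.** *There is an algorithm using $O(N)$ time per round such that, for every class $\mathcal P$ of distributions on $[0,1]^N$, every environment and every $n\le T$,*
$$\mathbb E[R_n]=O\big(\ln^2(NT)\,(M_T(\mathcal P)+1)\big).$$

### 7.2 Keeping the MetaGrad Guarantee

For exp-concave losses, (1) has a better dependence on $d$ than Theorem 2. The two guarantees are compatible.

**Proposition 1.** *There is an algorithm that satisfies (1) for all $u$, and whose cumulative loss never exceeds that of AnchorGrad on the same losses by more than $3$.*

## 8 Conclusion and Possible Extensions

One algorithm attains the minimax rate of every class of convex losses, whether adversarial, stochastic or in between. The worst-case price is $d^{4/3}$, up to logarithmic factors. Within the same factor, Theorems 1 and 2 show that the Bernstein condition determines the minimax regret of every class.

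Three questions remain open. The first is whether a bound like (2) is possible with one gradient per round and $O(d^2)$ memory, as in MetaGrad. The second is how the price depends on $M_T$: for large $M_T$ our bounds leave it between $d$ and $d^{4/3}$. The third is the optimal power of $\ln N$ in Theorem 5.

## Appendix A: Proof of Theorem 1

Fix a finite mixture $P$, a minimizer $w_P$ of the expected loss, and a point $a$. Let $X=f(a)-f(w_P)$ have mean $\mu\in[0,1]$ and variance $\sigma^2$.

The environment may draw the losses i.i.d. from $P$. Then no learner has smaller expected loss than $w_P$, while the comparator may be the better of $w_P$ and $a$. With $Z=\sum_{t\le n}(X_t-\mu)$, it follows that
$$M_T\ge\mathbb E\Big(-\sum_{t\le n}X_t\Big)_+\ge\tfrac12\mathbb E|Z|-n\mu\qquad\text{for all }n\le T.$$
Let $s^2=n\sigma^2$. Since $|X-\mu|\le2$, we have $\mathbb EZ^4\le3s^4+4s^2$. Hölder's inequality gives
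$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2},\tag{16}$$
which is at least $s/2$ if $s\ge2$. Hence $s\le\max\{2,\,4(M_T+n\mu)\}$.

Choose $n=\min\{T,\lceil G/\mu\rceil\}$, with $n=T$ if $\mu=0$. Then $M_T+n\mu\le2G$, so $s\le8G$ and
$$\sigma^2\le64G^2/n\le64G(\mu+G/T).$$
Finally, $\mathbb EX^2\le\sigma^2+\mu\le65G(\mu+G/T)$. ∎

## Appendix B: Proof of Theorem 4

The losses below are convex. Their subgradients have $\ell_1$-norm bounded by an absolute constant on the domain, which lies in $[-1,1]^d$. Dividing by an absolute constant therefore ensures (3). We also use that a sum of $k$ random signs has expected absolute value at least $\sqrt{k/3}$, by (16).

### B.1 Learning a Staircase

Let $\Xi=\{\xi:0=\xi_0\le\xi_1\le\dots\le\xi_m\le1\}$, with $m\le T$.

**Lemma 8.** *Consider a set of functions on $\Xi$, each of the form $\psi(\xi_{j-1},\xi_j)$ for some index $j$. Suppose that each $\psi$ is $O(1)$-Lipschitz and satisfies, for $\theta\ge0$ and within its domain,*
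$$\psi(a,b-\theta)\le\psi(a,b)+3\theta,\qquad\psi(a-\theta,b-\theta)\le\psi(a,b)-3\theta.\tag{17}$$
*Suppose also that the functions are all $\alpha$-exp-concave in the coordinates $\xi_j$, or all in the coordinates $e^{\xi_j}$. Then some learner on $\Xi$ has regret $O(1+\alpha^{-1}\ln^2T)$ at all times $n\le T$.*

*Proof.* Let $\xi$ minimize the cumulative loss, and let $N_j$ count the rounds with index at least $j$. Suppose $\xi$ jumps at $j$, meaning $\xi_j>\xi_{j-1}$. Lowering $\xi_j,\dots,\xi_m$ by a small $\theta$ changes the loss by at most $3\theta(N_j-N_{j+1})-3\theta N_{j+1}$. Optimality thus forces $N_{j+1}\le N_j/2$. Jumps with $N_j=0$ can be removed, so some minimizer has at most $1+\log_2T$ jumps.

Rounding down to multiples of $1/T$ adds no jumps and costs $O(1)$ in total. This leaves at most $Q=(mT+1)^{1+\log_2T}$ candidates. The set $\Xi$ is convex in either system of coordinates. For $\alpha$-exp-concave losses, the exponentially weighted average of $Q$ points has regret at most $\alpha^{-1}\ln Q$ against them (Cesa-Bianchi and Lugosi, 2006, Section 3.3). ∎

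### B.2 Part (a)

Let $m=\lfloor d/2\rfloor$ and $k=\lfloor m^{2/3}/4\rfloor\ge1$. The domain is
$$\mathcal W=\Big\{(x,h)\in[-1,1]^m\times[0,1]^{d-m}:\ \sum_ih_i\le k\Big\}.$$
We use $m$ blocks of $k$ rounds, and $mk\le T$. In round $t$ draw a uniform sign $\zeta_t$ and a uniform index $i_t\in\{1,\dots,d-m\}$, all independently. Let $x_j^*$ be the sign of the sum of the $\zeta_t$ in block $j$, with ties resolved as $+1$. Put
$$y_0=0,\qquad y_j=y_j(x)=\max_{l\le j}(1-x_l^*x_l)\in[0,2].$$
The loss in round $t$ of block $j$ is
$$f_t(x,h)=-\zeta_tx_j+2\max\big\{-h_{i_t},\ |x_j|-1+y_{j-1}\big\}+2\big(e^{2y_{j-1}}-1\big).$$

*Every learner has large regret.* The pair $(\zeta_t,i_t)$ is independent of the earlier losses, so the learner's expected loss is at least $-2k/m$ per round. The comparator $(x^*,0)$ has loss $-\zeta_tx_j^*$. Since $k^{3/2}\le m/8$, the expected regret is at least
$$m\sqrt{k/3}-2k^2\ge0.3\,m\sqrt k=\Omega(d^{4/3}).$$
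Fix a realization of the signs and indices on which the learner's expected regret is this large. Let $\mathcal F$ be its set of losses.

*The class $\mathcal F$ is easy.* For $\xi\in\Xi$, define $w(\xi)=(x,h)$ as follows. Set $x_j=x_j^*(1-\xi_j)$. Let $h_i$ be the largest increment $\xi_j-\xi_{j-1}$ among the blocks $j$ in which index $i$ occurs, or $0$ if there is none. Then $\sum_ih_i\le k\xi_m\le k$, so $w(\xi)\in\mathcal W$. At this point $y_j=\xi_j$, and the second entry attains the maximum in $f_t$. With $c_t=2-\zeta_tx_j^*\in\{1,3\}$, we obtain
$$f_t(w(\xi))=c_t(1-\xi_j)+2\xi_{j-1}+2e^{2\xi_{j-1}}-4.\tag{18}$$

These points dominate all others. Given any $(x,h)$, put $\xi_j=\min\{1,y_j\}$. Then
$$2|x_j|-\zeta_tx_j\ge c_t(x_j^*x_j)_+\ge c_t(1-\xi_j).$$
Bounding the maximum in $f_t$ below by its second entry shows that $f_t(x,h)\ge f_t(w(\xi))$ for all $t$.

It remains to apply Lemma 8 to (18). The derivative in $\xi_j$ is at least $-3$, and the derivative in $\xi_{j-1}$ is at least $6$, so (17) holds. In the coordinates $p_j=e^{\xi_j}\in[1,e]$, the function is
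$$-c_t\ln p_j+2\ln p_{j-1}+2p_{j-1}^2+\text{const}.$$
Its Hessian in these two variables is at least $e^{-2}I$ and its gradient is bounded. It is therefore exp-concave with an absolute constant, and $M_T(\mathcal F)=O(\ln^2T)$. ∎

### B.3 Part (b)

Use $d$ blocks of $k$ rounds and independent fair bits $c_t\in\{0,1\}$. Let $b_j$ be a majority bit of block $j$. Put $y_0=0$, $y_j=\max_{l\le j}|w_l-b_l|$ and $\varphi(z)=z+z^2/(4\sqrt k)$. The loss in round $t$ of block $j$ is
$$f_t(w)=\varphi\big(\max\{|w_j-c_t|,\,y_{j-1}\}\big)+6\varphi(y_{j-1}).$$
Every learner has expected loss at least $k/2$ per block. The comparator $b$ pays $\varphi(1)$ for each minority bit, so its expected loss per block is at most $k/2-\sqrt{k/12}+\sqrt k/8$. The expected regret is thus $\Omega(d\sqrt k)$. Fix a realization on which this holds, and let $\mathcal F$ be its set of losses.

For $\xi\in\Xi$ with $m=d$, define $w(\xi)$ by $|w_j-b_j|=\xi_j$. Any $w$ is dominated by $w(\xi)$ with $\xi_j=y_j$. The loss of $w(\xi)$ is one of
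$$\varphi(\xi_j)+6\varphi(\xi_{j-1}),\qquad\varphi\big(\max\{1-\xi_j,\xi_{j-1}\}\big)+6\varphi(\xi_{j-1}).$$
Since $1\le\varphi'\le3/2$ on $[0,1]$, both satisfy (17).

For $\alpha_0=2/(9\sqrt k)$, the function $e^{-\alpha_0\varphi}$ is concave and decreasing on $[0,1]$. Its composition with a convex function is concave, and so is a weighted geometric mean of positive concave functions. Both losses are therefore $(\alpha_0/7)$-exp-concave in $\xi$. Lemma 8 gives $M_T(\mathcal F)=O(\sqrt k\ln^2T)$. ∎

## Appendix C: Proofs for the Extensions

### C.1 Proof of Theorem 5

Let $L=\ln(4NT)$ and $r_t(i)=\ell_t^\top w_t-\ell_t(i)$. The algorithm runs in epochs with budget $\rho$, initially $8L$, and uses $\eta=4L/\rho$. It restarts with budget $2\rho$ as soon as $\sum_{t\in I}r_t(i)>\rho/2$ for some expert $i$ and some interval $I$ in the epoch.

It keeps a set $S$ of survivors. This set is reset to all experts at the start of an epoch and whenever it becomes empty. Expert $i$ is removed when $\sum_{t\in I}r_t(i)<-\rho$ for some interval $I$ since the last reset.

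Let $x_t(i)$ be $\ell_t(i)$ minus the average of $\ell_t$ over $S_{t-1}$. Starting from uniform weights, the algorithm uses the fixed-share update (Herbster and Warmuth, 1998)
$$\tilde w_{t+1}(i)\propto w_t(i)\,e^{-\eta x_t(i)-\eta^2x_t(i)^2},\qquad w_{t+1}(i)=\Big(1-\frac1T\Big)\tilde w_{t+1}(i)+\frac1{NT}.$$
The interval tests need only running maxima and minima, so a round takes $O(N)$ time.

Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the normalizer of $\tilde w_{t+1}$ is at most $e^{-\eta w_t^\top x_t}$. Telescoping $\ln w_t(i)$ and using $(1-1/T)^T\ge1/4$ gives, for every interval $I$ in the epoch,
$$\sum_{t\in I}r_t(i)\le\eta\sum_{t\in I}x_t(i)^2+\frac L\eta.\tag{19}$$

Theorem 1 and inequality (8) do not involve the dimension, and their proofs apply to the simplex. Let $\mathcal P$ be $(B,\varepsilon)$-Bernstein. A union bound in (8) shows that, with probability at least $1-1/T$, inequality (7) holds for all intervals and all constant pairs of experts, with $\kappa=\varepsilon T+3BL$. We claim that on this event no budget $\rho\ge1200BL^2+2\varepsilon T$ is doubled.

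Suppose that expert $i$ and interval $I$ trigger a doubling. Up to that round all interval regrets are at most $\rho/2+1$, and those ending earlier are at most $\rho/2$. The regret against $i$ on any subinterval of $I$ therefore exceeds $\rho/2-\rho/2-(\rho/2+1)\ge-\rho$. So once $S$ is reset within $I$, expert $i$ stays in it until the end of $I$. Thus $I$ splits into at most two intervals on which the survivor sets are nested.

Consider one of these intervals, starting in round $s$. Let $j$ be an expert, and let $t$ be the last round of the interval with $j\in S_{t-1}$. The regrets against $i$ and $j$ on $[s,t-1]$ are at least $-\rho$, and the regret against their midpoint is at most $\rho/2$. By (7),
$$\sum_{\tau=s}^t\big(\ell_\tau(i)-\ell_\tau(j)\big)^2\le2\beta\rho+1\le3\beta\rho.$$
Order the survivors by time of removal, last first. While the $k$-th is present, the survivor set has at least $k$ elements. Jensen's inequality then bounds $\sum_tx_t(i)^2$ on this interval by $3\beta\rho\sum_{k\le N}1/k\le3\beta\rho L$.

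By (19), the regret against $i$ on $I$ is at most $24\beta L^2+\rho/4\le\rho/2$, a contradiction. Summing the budgets gives total regret $O(BL^2+\varepsilon T)$, and Theorem 1 completes the proof. ∎

### C.2 Proof of Proposition 1

We use MetaGrad's tilted average with an unbalanced prior, following the idea of Sani et al. (2014). Let $x_t^0$ be the prediction of AnchorGrad, run separately on the same losses. Give it rate $\eta_0=1/T$ and weight $\pi_1(0)=1-1/T$.

For $k=1,\dots,\lceil\log_2T\rceil$, let $x_t^k$ be the expert of Section 4.2 with $\eta_k=2^{-k}$, $S_t=\mathcal W$ and $v_t=w_t$. These experts share the remaining weight equally. Play and update
$$w_t=\frac{\sum_k\pi_t(k)\eta_kx_t^k}{\sum_k\pi_t(k)\eta_k},\qquad\pi_{t+1}(k)=\pi_t(k)(1+z_t^k),\qquad z_t^k=\eta_kg_t^\top(w_t-x_t^k).$$
The total weight remains $1$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, every $k$ and $n$ satisfy
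$$\sum_{t\le n}\big(z_t^k-(z_t^k)^2\big)\le-\ln\pi_1(k).$$

For $k=0$ this gives $\sum_{t\le n}g_t^\top(w_t-x_t^0)\le3$. For $k\ge1$ it gives $-\sum_tq_t(x_t^k)\le2K/\eta_k$. Adding Lemma 2 yields
$$R_T^u\le\eta_k(V_T^u+1)+3K/\eta_k,$$
and optimizing over $k$ gives (1). ∎

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- B. Bilodeau, J. Negrea and D. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 2023.
- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
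- T. van Erven, W. Koolen and D. van der Hoeven. MetaGrad: adaptation using multiple learning rates in online learning. *JMLR*, 2021. arXiv:2102.06622.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv preprint, 2016.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *JMLR*, 2017.
- W. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
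- Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.
- R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. COLT, 2022.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. NeurIPS, 2011.
- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- G. Wang, S. Lu and L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. UAI proceedings, 2020.
- Y.-H. Yan, P. Zhao and Z.-H. Zhou. Universal online learning with gradient variations: a multi-layer online ensemble approach. NeurIPS, 2023.
- W. Yang, M. Schliserman, P. Zhao, T. Koren and L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.
- L. Zhang, G. Wang, J. Yi and T. Yang. A simple yet universal strategy for online convex optimization. ICML, 2022.
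- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
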